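# Which Minima Can a Gradient Filter Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and its variants filter the stream of stochastic gradients, and better filters are often credited with finding flatter minima. Existing small-noise theory covers SGD and heavy-ball momentum, which turn out to have the same bias. We determine the bias of every stable linear filter with constant or periodic coefficients, under isotropic or Fisher noise. Near a manifold of minimizers, the filter acts only through one scalar function of curvature, its *flatness profile*. We then classify the profiles. Positive mixtures of momentum buffers give exactly an explicit family of log-determinant regularizers, and under isotropic noise none prefers flatness more strongly than SGD with the same stability limit. General time-invariant filters approximate every monotone regularizer $\operatorname{tr}U(\nabla^2 f)$, and no others. The same is true of one momentum buffer with a periodic gain in $[0,1]$. In particular, filtering alone can make Gaussian gradient noise concentrate the iterates on the globally flattest points of the manifold.

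## 1. Introduction

An overparameterized model has a continuum of parameters with the same training loss, and the optimizer decides which of them is returned. The result is commonly summarized by the spectrum of the Hessian $H$, for example through its trace or its largest eigenvalue.

For Stochastic Gradient Descent (SGD) this choice is well understood when the noise is small. The iterates reach a manifold of minimizers and then drift along it. Under label noise they descend $-\log\det(I-\alpha H/2)$, which is essentially $\operatorname{tr}H$ for a small step size $\alpha$ [2, 3, 4]. Heavy-ball momentum changes the speed of this drift but produces no new regularizer [3, 6, 7].

Yao et al. [1] treat momentum as a signal-processing filter. Their optimizer SGDF has the form

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \theta_{t+1}=\theta_t-\alpha\,[\,m_t+K_t(g_t-m_t)\,],\tag{1}$$

up to an initial bias correction, with a time-varying gain $K_t\in[0,1]$. They report smaller Hessian eigenvalues than with SGD, the exponential moving average (EMA) or classical momentum (CM). They also suggest that the bias of a momentum estimate may steer training toward flat regions. This raises a question that convergence rates do not address: which minima can be selected by filtering the gradients?

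We answer it for linear filters in the small-noise regime. Our contributions are as follows:

- We derive the motion along a manifold of minimizers for every stable periodic linear filter (Theorem 2.4).
- We characterize exactly the biases of positive mixtures of momentum buffers. These include Nesterov's method, quasi-hyperbolic momentum [9], aggregated momentum [10], and (1) with a frozen gain (Theorem 2.5).
- We identify all biases attainable by time-invariant filters, by periodic gains in (1), and by general periodic filters. The constructions are explicit (Theorem 3.1).
- We deduce that filters can globally minimize any monotone spectral penalty $\operatorname{tr}V(H)$, or the top eigenvalue, over the manifold (Corollary 3.2).

## 2. The Minimum Selection Dilemma

### 2.1 Filters and Noise

Fix a curvature range $J=[\mu,L]$ with $0<\mu<L$. The proofs for this section are in Appendices A and B.

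**Definition 2.1.** A *linear gradient filter* of period $N$ keeps finitely many buffers $m_t$, with $m_0=0$, and updates

$$m_{t+1}=A_tm_t+B_tg_t,\qquad \theta_{t+1}=\theta_t-C_tm_t-D_tg_t .$$

The coefficients are deterministic, $N$-periodic, and the same for every coordinate of $\theta$. The filter is *time-invariant* if $N=1$. It is *admissible* if:

1. The buffers forget: $A_{N-1}\cdots A_0$ has spectral radius below 1.
2. For each $\lambda\in J$, the *scalar loop* obtained by setting $g_t=\lambda\theta_t$ is exponentially stable.
3. The *total weights* $\eta_t$ are not all zero. Here $-\eta_t$ is the eventual displacement of $\theta$ caused by a single unit input at time $t$.

**Assumption 2.2.**

1. **Minimizers.** The loss $f:\mathbb R^d\to\mathbb R$ is smooth, and $\nabla f=0$ on a compact connected smooth submanifold $\Gamma$ of positive dimension without boundary. For $x\in\Gamma$, the Hessian $H(x)$ has kernel $T_x\Gamma$. Its other eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ lie in $J$.
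2. **Noise.** We observe $g_t=\nabla f(\theta_t)+\sigma\xi_t$. Given the past, $\xi_t$ has a centered law determined by $(\theta_t,\sigma)$, with covariance $\Sigma(\theta_t)$. Near $\Gamma$, the map $\Sigma$ is Lipschitz and $\mathbb E e^{\|\xi_t\|}$ is uniformly bounded.
3. **Covariance.** On $\Gamma$ we have $\Sigma=aH+bI$, where $a,b\ge0$ and $a+b>0$.

*Isotropic noise*, $(a,b)=(0,1)$, is the Gaussian model of [1]. *Fisher noise*, $(a,b)=(1,0)$, arises from label noise [2, 3] and from fresh mini-batches for a well-specified log-loss [8].

### 2.2 The Flatness Profile

**Definition 2.3.** Drive the scalar loop by $g_t=\lambda\theta_t+\xi_t$ with unit white noise, and let $w_t(\lambda)$ be the periodic steady-state variance of $\theta_t$. The *flatness profile* and the *potential* of the filter are

$$\varphi(\lambda)=\frac{\sum_{t<N}\eta_t\,w_t(\lambda)}{\sum_{t<N}\eta_t^2},\qquad \Phi(x)=\sum_{i=1}^rU(\lambda_i(x)),\quad U'(\lambda)=(a\lambda+b)\varphi(\lambda).$$

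**Theorem 2.4 (Motion along the minimizers).** Run an admissible filter from $\theta_0\in\Gamma$ under Assumption 2.2, and put $\kappa=\frac1N\sum_{t<N}\eta_t^2$. Let $X$ be the process on $\Gamma$ with $X_0=\theta_0$ and generator

$$\mathcal L=\tfrac b2\Delta_\Gamma-\tfrac12\langle\nabla_\Gamma\Phi,\nabla_\Gamma\,\cdot\,\rangle .$$

For each $F\in C_c^\infty(\mathbb R^d)$ and $\tau>0$ there is a constant $C$ such that, for all small $\sigma$,

$$\max_{t\le\tau/\sigma^2}\big|\mathbb EF(\theta_t)-\mathbb EF(X_{\kappa\sigma^2t})\big|\le C\sigma\log^C(1/\sigma).$$

If $b=0$, then $X$ is a gradient flow and $\Phi$ is the implicit regularizer. If $b>0$, then $X$ is a Langevin diffusion on a compact connected manifold. It converges from every starting point to the *selection law*, whose density is proportional to $e^{-\Phi/b}$.

### 2.3 Momentum Mixtures

An *$M$-buffer mixture* is the filter

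$$v^{(j)}_t=\beta_jv^{(j)}_{t-1}+g_t,\qquad\theta_{t+1}=\theta_t-\sum_{j=1}^M\alpha_jv^{(j)}_t,$$

with $\alpha_j>0$ and distinct $\beta_j\in[0,1)$. Its *edge* is $\Lambda=2\big/\sum_j\frac{\alpha_j}{1+\beta_j}$.

**Theorem 2.5 (All momentum mixtures).** A mixture is admissible exactly when $\Lambda>L$. A function $\varphi$ is the profile of an $M$-buffer mixture with edge $\Lambda>L$ if and only if

$$2\varphi(\lambda)=\frac1\lambda+\frac{p_0}{\Lambda-\lambda}-\sum_{k=1}^{M-1}\frac{p_k}{\lambda+c_k},\tag{2}$$

where $p_0,\dots,p_{M-1}$ are positive with sum 1, $\;0<c_1<\dots<c_{M-1}$, and $\sum_{k\ge1}p_kc_k<p_0\Lambda$.

SGD, EMA and CM are the case $M=1$. At a given edge they all have the profile

$$\varphi_\Lambda(\lambda)=\frac{\Lambda}{2\lambda(\Lambda-\lambda)},$$

whatever the momentum coefficient. Under Fisher noise, each further buffer adds exactly one log-determinant. Up to an additive constant,

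$$2\Phi=-p_0\Lambda\log\det\Big(I-\frac H\Lambda\Big)+\sum_{k\ge1}p_kc_k\log\det\Big(I+\frac H{c_k}\Big).\tag{3}$$

Under isotropic noise, further buffers only weaken the preference for flatness, since $0<\varphi<\varphi_\Lambda$ when $M\ge2$. Integrating $\varphi_\Lambda$ shows that, if $\Lambda\ge2L$, the selection density of any mixture varies over $\Gamma$ by a factor of at most $(2L/\mu)^{r/2}$. No tuning within this range makes it concentrate. Can another filter, or a time-varying gain, remove this limit?

## 3. Method

### 3.1 Filter Design

Undamped momentum oscillates in each Hessian eigendirection at a frequency determined by the eigenvalue. Friction that depends on frequency therefore depends on curvature, although the Hessian is never computed. Weak friction at one frequency leaves large fluctuations at the matching eigenvalue, and these fluctuations push that eigenvalue down.

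**Algorithm 1: A filter with a prescribed profile.**

**Input:** a continuous target $\varphi^\star>0$ on $J$, an edge $\Lambda>L$, and a friction level $\varepsilon>0$.

1. Choose a polynomial $Q>0$ on $[0,\Lambda]$ with $Q(0)=1$ and $Q\approx\varphi_\Lambda/\varphi^\star$ on $J$.
2. Expand it in Chebyshev polynomials: $Q(\lambda)=\sum_{j=0}^nd_jT_j(1-2\lambda/\Lambda)$.
3. With $\theta_t=\theta_0$ for $t<0$, compute $\theta_{t+1}$ from
$$\theta_{t+1}-2\theta_t+\theta_{t-1}+\varepsilon\sum_{j=0}^nd_j(\theta_{t+1-j}-\theta_{t-1-j})=-\frac4\Lambda g_t .$$

The method uses one stochastic gradient per step and adds no noise of its own.

### 3.2 Classification of Attainable Profiles

Our main result is proved in Appendix C.

**Theorem 3.1 (Classification).** Consider admissible filters, and take closures in the uniform norm on $J$.

1. The closure of the set of profiles of time-invariant filters is $\{\varphi\in C(J):\varphi\ge0\}$. Algorithm 1 is admissible for every $\varepsilon>0$, and its profile tends to $\varphi_\Lambda/Q$ as $\varepsilon\to0$.
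2. The closure is the same for the one-buffer filters (1) with constant $\alpha>0$, constant $\beta\in(0,1)$, and periodic gains $K_t\in[0,1]$.
3. For general periodic filters, the closure is all of $C(J)$.

| Filter class | Attainable profiles |
|---|---|
| SGD, EMA, CM | exactly the $\varphi_\Lambda$ |
| $M$-buffer mixtures | exactly the family (2) |
| Time-invariant filters | dense in $\{\varphi\ge0\}$ |
| One buffer, periodic gain in $[0,1]$ | dense in $\{\varphi\ge0\}$ |
| Periodic filters | dense in $C(J)$ |

*Table 1. A periodic gain on one buffer reaches profiles that no positive mixture of fixed buffers can approach.*

### 3.3 Global and Local Selection Analysis

Both corollaries hold for either of the first two classes in Theorem 3.1. Their proofs are in Appendix D.

**Corollary 3.2 (Global selection).** Let $b>0$. Let $S(x)=\sum_iV(\lambda_i(x))$ with $V$ continuous and nondecreasing, or let $S=\lambda_1$. For every $\delta>0$, some filter has a selection law that gives mass at least $1-\delta$ to $\{S\le\min_\Gamma S+\delta\}$.

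No convexity of $S$ along $\Gamma$ is needed. For the gradient-flow case, call $x^\star\in\Gamma$ *Pareto-flat* if every other nearby $x\in\Gamma$ has $\lambda_i(x)>\lambda_i(x^\star)$ for some $i$.

**Corollary 3.3 (Local selection).** Let $b=0$. Every strict local minimizer of a filter's potential is Pareto-flat. Conversely, every neighborhood of a Pareto-flat point contains a smaller neighborhood of it that the flow of some filter never leaves.

## 4. Worked Examples

**The gain as an inverse temperature.** Freeze the gain in (1) at any $K>0$. Put $\gamma=\frac{1-\beta}{1+\beta}$ and $k_j=K+(1-K)\gamma^j$. Appendix B.3 shows that (2) holds with

$$\Lambda=\frac2{\alpha k_1},\qquad p_0=\frac{k_1^2}{k_2},\qquad p_1=1-p_0,\qquad c_1=\frac{1-\beta}{\alpha\beta K}.\tag{4}$$

As $\beta\to1$, the profile tends to $K\varphi_\Lambda$. Under isotropic noise the selection density becomes proportional to

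$$\prod_i\big(\Lambda/\lambda_i-1\big)^{K/2},$$

which is the density of SGD raised to the power $K$. A gain below 1 therefore dilutes the bias toward flat minima. A gain above 1, which subtracts the moving average, strengthens it.

**A frozen gain can reverse the order of two minima.** Under Fisher noise, compare the spectra $(1,1)$ and $(3,0.1)$. SGD, EMA and CM give the first a lower potential at every stable step size, because their $U$ is increasing and convex. Now take $\alpha=1$, $K=10^{-3}$ and $\beta=1/(1+10^{-5})$. Formula (3) gives about $0.094$ and $0.084$. This filter prefers the second minimum, although both its trace and its top eigenvalue are larger.

## 5. Related Works

The drift along a manifold of minimizers was identified by Blanc et al. [2]. Damian et al. [3] found the finite-step regularizer for SGD and heavy ball, which is the case $M=1$ of (3). Li et al. [4] derived the limiting diffusion of SGD for general noise using Katzenberger's theorem [5]. This approach was extended to heavy ball [6, 7], local SGD [12] and Adam [13]. Theorem 2.4 rests on the same separation of time scales. Those works find the bias of a given method, whereas Theorems 2.5 and 3.1 find all biases of a class.

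Filtered methods have also been studied through their fluctuations. Gitman et al. [11] compute the stationary covariance of quasi-hyperbolic momentum on quadratics, and Graldi et al. [19] study the cooling effect of several momentum time scales. The contour representation in Appendix B follows Yarotsky [20], who uses it for convergence rates. The partial-fraction correspondence used there is classical in network synthesis. The idea of giving each frequency its own temperature comes from the colored-noise thermostats of Ceriotti et al. [21]. A thermostat designs the noise separately from the force, while an optimizer must pass both through one filter.

HaoChen et al. [14] show that spherical Gaussian noise can lack the useful bias of label noise. Orvieto et al. [15] obtain a trace penalty by injecting anticorrelated noise, and Xie et al. [16] amplify gradient noise with signed momentum weights. Both are close in spirit to our example with $K>1$. Tahmasebi et al. [17] represent general sharpness measures through explicit parameter perturbations, and our proof of Theorem 3.1(3) uses a related probing idea. Aladrah et al. [18] study inverse design of implicit bias from a geometric viewpoint. To our knowledge, no earlier work classifies the biases of gradient filters.

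## 6. Discussion and Future Work

Our results fix the filter and then let the noise vanish. They concern one connected manifold of minimizers and make no claim about jumps between basins, mixing times or test error. The gain in Theorem 3.1(2) is a preset scalar schedule. The data-dependent, coordinatewise gain of SGDF is not covered.

Selective profiles also have a cost. For a time-invariant filter, differentiating the integral (8) below gives

$$|\lambda\varphi'(\lambda)/\varphi(\lambda)|\le2\sup_{|z|=1}|\lambda/(\Psi+\lambda)|.$$

A steep profile thus requires a strong closed-loop resonance. It remains open which profiles are attainable at a given noise level, and what happens when $\Sigma$ does not commute with $H$.

## 7. Conclusion

In the small-noise regime, the bias of a linear gradient filter is one function of curvature. For momentum mixtures that function lies in a rigid explicit family. General time-invariant filters, and periodic gains on a single buffer, can approximate any nonnegative function.

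## References

[1] Z. Yao, R. Yu, G. Chang, Y. Li, Y. Zhang, D. Li. Dynamic momentum recalibration in online gradient learning. arXiv:2603.06120, 2026.

[2] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[3] A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[4] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[5] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.

[6] A. Cowsik, T. Can, P. Glorioso. Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400, 2022.

[7] R. Wang, S. Malladi, T. Wang, K. Lyu, Z. Li. The marginal value of momentum for small learning rate SGD. ICLR, 2024.

[8] H. Liu, S. M. Xie, Z. Li, T. Ma. Same pre-training loss, better downstream: implicit bias matters for language models. ICML, 2023.

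[9] J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.

[10] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.

[11] I. Gitman, H. Lang, P. Zhang, L. Xiao. Understanding the role of momentum in stochastic gradient methods. NeurIPS, 2019.

[12] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does local SGD generalize better than SGD? ICLR, 2023.

[13] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness. NeurIPS, 2025.

[14] J. HaoChen, C. Wei, J. Lee, T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.

[15] A. Orvieto, H. Kersting, F. Proske, F. Bach, A. Lucchi. Anticorrelated noise injection for improved generalization. ICML, 2022.

[16] Z. Xie, L. Yuan, Z. Zhu, M. Sugiyama. Positive-negative momentum: manipulating stochastic gradient noise to improve generalization. ICML, 2021.

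[17] B. Tahmasebi, A. Soleymani, D. Bahri, S. Jegelka, P. Jaillet. A universal class of sharpness-aware minimization algorithms. ICML, 2024.

[18] N. Aladrah et al. Understanding and inverse design of implicit bias in stochastic learning: a geometric perspective. arXiv:2601.06597, 2026.

[19] J. Graldi, A. Orvieto, A. Koloskova. How multi-timescale memory cools optimization: theory and evidence from AdEMAMix. arXiv:2611.29588, 2026.

[20] D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

[21] M. Ceriotti, G. Bussi, M. Parrinello. Colored-noise thermostats à la carte. J. Chem. Theory Comput., 2010.

# Appendix

## A. Motion Along the Minimizers (Theorem 2.4 in main paper)

The notation $\tilde O$ hides constants and powers of $\log(1/\sigma)$. Let $\mathcal F_t$ be the history before $\xi_t$ is drawn.

Replace $\xi_t$ by zero whenever $\|\xi_t\|>10\log(1/\sigma)$. Over $O(\sigma^{-2})$ steps this alters the trajectory with probability $O(\sigma^8)$. It changes conditional means and covariances by $\tilde O(\sigma^{10})$, which the errors below absorb.

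**Step 1: coordinates.** Let $\ell_t=\sum_{j\ge t}C_jA_{j-1}\cdots A_t$. This sequence is periodic, and

$$\ell_t=C_t+\ell_{t+1}A_t,\qquad\eta_t=D_t+\ell_{t+1}B_t.$$

Hence $y_t=\theta_t-\ell_tm_t$ satisfies $y_{t+1}=y_t-\eta_tg_t$. This generalizes the usual auxiliary sequence for momentum.

Let $\pi$ be the nearest-point projection onto $\Gamma$, and let $P,P^\perp$ be the tangent and normal projectors. Set

$$x_t=\pi(y_t),\qquad n_t=y_t-x_t,\qquad e_t=\theta_t-x_t=n_t+\ell_tm_t,\qquad z_t=(n_t,m_t).$$

Taylor expansion at $x_t$ gives

$$z_{t+1}=\mathcal M_t(x_t)z_t+\sigma\mathcal N_t(x_t)\xi_t+O(\|z_t\|^2+\sigma^2\|\xi_t\|^2),\tag{5}$$

where

$$\mathcal M_t(n,m)=\big(P^\perp n-\eta_tH(n+\ell_tm),\;A_tm+B_tH(n+\ell_tm)\big),\qquad\mathcal N_t\xi=(-\eta_tP^\perp\xi,\;B_t\xi).$$

Also $\|x_{t+1}-x_t\|=O(\|z_t\|+\sigma\|\xi_t\|)$.

**Step 2: the fast variables.** On the eigenspace of $H(x)$ for $\lambda>0$, the linear part of (5) is the scalar loop in the coordinates $(y,m)$. On the tangent space it is $(n,m)\mapsto(0,A_tm)$. By admissibility and compactness, products of consecutive matrices $\mathcal M_t(x)$ at a fixed $x$ decay geometrically, uniformly in $x$.

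Choose $k_0$ so that all such products of length $k_0$ have norm at most $1/4$, and put $\varsigma=\sigma\log(1/\sigma)$. If $\|z_t\|\le C_1\varsigma$, then during the next $k_0$ steps both $z$ and the displacement of $x$ are $O_{C_1}(\varsigma)$. Therefore

$$\|z_{t+k_0}\|\le C_1\varsigma/4+C_2\varsigma+O_{C_1}(\varsigma^2),$$

where $C_2$ does not depend on $C_1$. Take $C_1=2C_2$. Since $z_0=0$, induction shows that, for small $\sigma$, both $z_t$ and $x_{t+1}-x_t$ are $\tilde O(\sigma)$ at all times. In particular, $\pi(y_t)$ is always defined.

Now take $k=\lceil C_3\log(1/\sigma)\rceil$ with $C_3$ large, and unroll (5) from time $t-k$. Freezing all matrices at $\bar x=x_{t-k}$ and dropping the initial state changes $z_t$ by $\tilde O(\sigma^2)$. Given $\mathcal F_{t-k}$, the noise terms are uncorrelated up to the truncation error, with covariance $aH(\bar x)+bI+\tilde O(\sigma)$. The frozen system splits over the eigenspaces of $H(\bar x)$. Thus, for $t\ge k$,

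$$\mathbb E[e_te_t^\top\mid\mathcal F_{t-k}]=\sigma^2\big[(aH+bI)\,w_t(H)P^\perp+\omega_tP\big](\bar x)+\tilde O(\sigma^3),\tag{6}$$

with bounded scalars $\omega_t$.

**Step 3: the slow variable.** Extend a smooth function $\psi$ on $\Gamma$ by $\psi\circ\pi$. On $\Gamma$, its gradient is tangent, $P^\perp\nabla^2\psi P^\perp=0$, and $\operatorname{tr}(P\nabla^2\psi)=\Delta_\Gamma\psi$.

Write $y_{t+1}=x_t+v$ with $v=n_t-\eta_tg_t$, and expand $\psi$ to second order at $x_t$. For the first-order term, use $H\nabla\psi=0$ and

$$g_t=He_t+\tfrac12\nabla^3f[e_t,e_t]+\sigma\xi_t+\tilde O(\sigma^3).$$

For the second-order term, use $Pv=-\eta_t\sigma P\xi_t+\tilde O(\sigma^2)$. The tangent-normal cross term has conditional mean $\tilde O(\sigma^3)$, since the noise is centered and $P^\perp\Sigma P=0$ on $\Gamma$. As $P\Sigma P=bP$, we obtain

$$\mathbb E[\psi(x_{t+1})-\psi(x_t)\mid\mathcal F_t]=-\frac{\eta_t}2\nabla^3f[\nabla\psi,e_t,e_t]+\frac{b\eta_t^2\sigma^2}2\Delta_\Gamma\psi+\tilde O(\sigma^3).\tag{7}$$

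The derivatives in (7) may be evaluated at $\bar x$ instead of $x_t$ within the same error, so (6) applies.

For a tangent vector $u$ we have $\nabla^3f[u,\cdot,\cdot]=\partial_uH$. Differentiating $HP=0$ gives $P(\partial_uH)P=0$, so the term $\omega_tP$ contributes nothing. Each $w_t$ is analytic near $J$. Extending $U$ smoothly, with value zero near 0, gives $\Phi=\operatorname{tr}U(H)$. Hence $\Phi$ is smooth and $\partial_u\Phi=\operatorname{tr}(U'(H)P^\perp\partial_uH)$. Summing (7) over one period now gives

$$\mathbb E[\psi(x_{t+N})-\psi(x_t)]=N\kappa\sigma^2\,\mathbb E\,\mathcal L\psi(x_t)+\tilde O(\sigma^3).$$

**Step 4: telescoping.** Fix $T\le\tau/\sigma^2$ and let $\psi_t=e^{\kappa\sigma^2(T-t)\mathcal L}F$. These functions have uniformly bounded derivatives of each order on $\Gamma$. Moreover $\psi_{t+N}-\psi_t=-N\kappa\sigma^2\mathcal L\psi_t+O(\sigma^4)$. Therefore

$$\mathbb E[\psi_{t+N}(x_{t+N})-\psi_t(x_t)]=\tilde O(\sigma^3)\qquad(t\ge k).$$

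There are $O(\sigma^{-2})$ periods. The first $k$ steps and the last incomplete period contribute $\tilde O(\sigma)$. Finally, $\psi_0(x_0)=\mathbb EF(X_{\kappa\sigma^2T})$ and $F(\theta_T)=F(x_T)+\tilde O(\sigma)$. ∎

## B. Momentum Mixtures (Theorem 2.5 in main paper)

### B.1 A Residue Formula

A time-invariant filter has transfer function $h(z)=D+C(zI-A)^{-1}B$ and total weight $\eta=h(1)$. Its scalar loop has characteristic polynomial $\det(zI-A)\,(z-1+\lambda h(z))$. With $\Psi=(z-1)/h$, Parseval's identity gives

$$\varphi=\frac w\eta,\qquad w(\lambda)=\frac1{2\pi}\int_{|z|=1}\frac{|dz|}{|\Psi+\lambda|^2}.\tag{8}$$

We use the variable $s=(z-1)/(z+1)$, which maps $|z|>1$ to $\operatorname{Re}s>0$.

**Lemma B.1.** Let $G$ be a real rational function that is finite and has positive real part on the closed right half-plane, including $\infty$. Define $R$ by $R(s^2)=\frac12(G(s)+G(-s))$. For $\Lambda>0$, let

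$$h=\frac{2(1+s)}{\Lambda(s+G(s))},\qquad\text{so that}\qquad\Psi=\frac{\Lambda s(s+G(s))}{1-s^2}.$$

Then $h$ is the transfer function of a filter whose buffers forget. For $\lambda>0$, its loop is stable exactly when $\lambda<\Lambda$, and in that case

$$2\varphi(\lambda)=\frac1\lambda+\frac{R(0)/R(\infty)}{\Lambda-\lambda}+\sum_{\substack{\operatorname{Re}s>0\\R(s^2)=0}}\operatorname{Res}\frac{2R(0)}{s\,R(s^2)\,(\Psi(s)+\lambda)}.\tag{9}$$

*Proof.* The function $h$ has no pole in $|z|\ge1$, including $\infty$, so it has a realization with stable $A$. Also $\eta=2/(\Lambda R(0))$.

The expression $z-1+\lambda h(z)$ equals $\lambda\eta>0$ at $z=1$ and $2\lambda/\Lambda-2$ at $z=-1$. If $\lambda\ge\Lambda$, it therefore has a root in $(-\infty,-1]$. If $\lambda<\Lambda$, it has no root in $|z|\ge1$, because

$$\frac{(1-s^2)(\Psi+\lambda)}s=(\Lambda-\lambda)s+\Lambda G(s)+\frac\lambda s$$

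has positive real part for $\operatorname{Re}s\ge0$, $s\neq0$.

On $s=i\omega$ we have $|dz|=2\,d\omega/(1+\omega^2)$ and $\operatorname{Im}\Psi=\Lambda\omega R(-\omega^2)/(1+\omega^2)$. Put $E(s)=1/\big(sR(s^2)(\Psi+\lambda)\big)$. Then (8) becomes

$$\Lambda w=-\frac1\pi\int_{\mathbb R}\operatorname{Re}E(i\omega)\,d\omega .$$

Integrate $E$ around the right half of a large annulus centered at 0. The imaginary part of $E(i\omega)$ is odd and cancels. The two arcs are governed by

$$\lim_{s\to0}sE(s)=\frac1{R(0)\lambda},\qquad\lim_{s\to\infty}sE(s)=-\frac1{R(\infty)(\Lambda-\lambda)}.$$

Since $1/(\Psi+\lambda)$ is holomorphic in the right half-plane, the only enclosed poles are zeros of $R(s^2)$. Hence

$$\Lambda w=\frac1{R(0)\lambda}+\frac1{R(\infty)(\Lambda-\lambda)}+2\sum\operatorname{Res}E .$$

Since $2\varphi=\Lambda R(0)w$, this is (9). ∎

### B.2 Proof of Theorem 2.5

For a mixture, $h=\sum_j\alpha_jz/(z-\beta_j)=2(1+s)Y(s)$, where

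$$Y(s)=\sum_{j=1}^M\frac{\rho_j}{s+\gamma_j},\qquad\rho_j=\frac{\alpha_j}{2(1+\beta_j)},\qquad\gamma_j=\frac{1-\beta_j}{1+\beta_j}\in(0,1].$$

Order the $\gamma_j$ increasingly, and note that $\Lambda=1/\sum_j\rho_j$. The function $Y$ decreases between its poles, so it has simple zeros $-\nu_k$ with $\gamma_k<\nu_k<\gamma_{k+1}$. Partial fractions give $1/Y=\Lambda(s+G)$, with

$$G(s)=\zeta_0+\sum_{k=1}^{M-1}\frac{\zeta_ks}{s+\nu_k},\qquad R(u)=\zeta_0+\sum_{k=1}^{M-1}\frac{\zeta_ku}{u-\nu_k^2},\qquad\zeta_0,\dots,\zeta_{M-1}>0.\tag{10}$$

Lemma B.1 applies and proves the admissibility claim.

Conversely, take any $G$ of the form (10) with distinct $\nu_k>0$. Then $s+G$ increases between its poles and is positive on $[0,\infty)$. It has $M$ simple negative zeros $-\gamma_j$, at which $1/(s+G)$ has positive residues. So $G$ comes from a mixture provided all $\gamma_j\le1$.

**Necessity.** The function $R$ decreases between its poles and $R(0)>0$. Its zeros therefore satisfy $0<u_1<\nu_1^2<\dots<u_{M-1}<\nu_{M-1}^2<1$, and

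$$\frac{R(0)}{R(u)}=1-\sum_{k\ge1}\frac{p_ku}{u-u_k},\qquad p_k=-\frac{R(0)}{u_kR'(u_k)}>0.\tag{11}$$

Letting $u\to\infty$ shows that $p_0:=R(0)/R(\infty)>0$ equals $1-\sum_{k\ge1}p_k$. Formula (9) now gives (2), with $c_k=\Psi(\sqrt{u_k})$. These numbers are positive and increasing, because $\Psi=s/((1-s^2)Y)$ is positive and increasing on $(0,1)$.

For the remaining inequality, write $s+G(s)=R(s^2)+s\,\Omega(s^2)$. Then $c_k=\Lambda u_k\Omega(u_k)/(1-u_k)$ and $\Omega(\infty)=1$. The rational function

$$\frac{\Lambda R(0)\,\Omega(u)}{(1-u)R(u)}$$

has residue $-p_kc_k$ at $u_k$. Its only other possible pole is $u=1$, and it behaves like $-\Lambda p_0/u$ at infinity. Summing residues gives

$$\Lambda p_0-\sum_{k\ge1}p_kc_k=\Lambda R(0)\,\frac{\Omega(1)}{R(1)}.\tag{12}$$

Here $R(1)>0$ by (10). Also $R(1)-\Omega(1)=-1+G(-1)\le0$, because $s+G$ increases on $(-\infty,-\gamma_M]$ and vanishes at $-\gamma_M\ge-1$. So (12) is positive.

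**Sufficiency.** Let $\Lambda$, $p_k$ and $c_k$ be as in the theorem. For $(u_k)$ near the values $c_k/(\Lambda+c_k)$, define $R$ by (11) with $R(0)=1$.

The right side of (11) increases between its poles and tends to $p_0>0$ at infinity. It thus has one zero $\nu_k^2$ to the right of each $u_k$, before the next pole. Consequently $R$ has the form (10). This defines $G$, which depends smoothly on $(u_k)$.

At $u_k=c_k/(\Lambda+c_k)$, the right side of (11) at $u=1$ equals $p_0-\sum p_kc_k/\Lambda>0$. Hence all $\nu_k<1$ there and nearby.

Now replace $G$ by $\varepsilon G$. The weights $p_k$ do not change, and the constants in (2) become

$$\frac{\Lambda\big(u_k+\varepsilon\sqrt{u_k}\,G(\sqrt{u_k})\big)}{1-u_k}.$$

At $\varepsilon=0$, this map of $(u_k)$ has an invertible diagonal Jacobian and takes the prescribed value $(c_k)$. By the implicit function theorem, it takes that value for every small $\varepsilon>0$ as well. As $\varepsilon\to0$, the zeros of $s+\varepsilon G$ tend to 0 and to the points $-\nu_k$. So all $\gamma_j<1$ for small $\varepsilon$, and the filter is a mixture. ∎

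### B.3 The Frozen Gain

For $0<K<1$, filter (1) is the mixture with

$$(\rho_1,\gamma_1)=(\alpha(1-K)\gamma/2,\ \gamma),\qquad(\rho_2,\gamma_2)=(\alpha K/2,\ 1).$$

This gives $\Lambda=2/(\alpha k_1)$ and

$$p_0=\frac{G(0)}{G(\infty)}=\frac{(\sum\rho_j)^2}{\sum\rho_j\gamma_j\,\sum\rho_j/\gamma_j}=\frac{k_1^2}{k_2}.$$

Since $\gamma_2=1$, we have $\Omega(1)=R(1)$. Then (12) reads $\Lambda p_0-p_1c_1=2/\alpha$, which yields $c_1$ in (4).

For any $K>0$, the loop has a monic quadratic characteristic polynomial. Its values at $1$, $-1$ and $0$ are

$$\lambda\alpha(1-\beta),\qquad(1+\beta)(2-\lambda\alpha k_1),\qquad\beta(1-\lambda\alpha K).$$

For $0<\lambda<\Lambda$, the first two are positive and the third is below 1, so the loop is stable. The variance solves a Lyapunov equation and is rational in $(K,\lambda)$. Hence (4) extends to all $K>0$.

## C. Attainable Profiles (Theorem 3.1 in main paper)

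### C.1 Time-Invariant Filters

**Profiles are nonnegative.** Suppose $\eta<0$. Then $z-1+\lambda h(z)$ is negative at $z=1$ and positive for large real $z$. It has a root above 1, contradicting stability. So $\eta>0$ and $\varphi=w/\eta\ge0$.

**Density.** Algorithm 1 is the filter of Lemma B.1 with $G=\varepsilon\sum_jd_jz^{-j}$. Indeed,

$$z-2+z^{-1}=\frac{4s^2}{1-s^2},\qquad z-z^{-1}=\frac{4s}{1-s^2}.$$

On $z=e^{i\vartheta}$ we have $\operatorname{Re}G=\varepsilon Q(\Lambda(1-\cos\vartheta)/2)>0$. The minimum principle gives $\operatorname{Re}G>0$ on $|z|\ge1$, so the filter is admissible. With $u_\lambda=-\lambda/(\Lambda-\lambda)$, we have $R(u_\lambda)/R(0)=Q(\lambda)$.

In (9), the ratio $R/R(0)$ does not depend on $\varepsilon$. Write each residue as an integral over a fixed small circle in the open right half-plane. On these circles,

$$\frac1{\Psi+\lambda}\longrightarrow\frac{1-s^2}{(\Lambda-\lambda)s^2+\lambda}\qquad(\varepsilon\to0),$$

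uniformly in $\lambda\in J$. Substitute $u=s^2$. The limit of (9) is then the sum of the residues of

$$\frac{R(0)(1-u)}{u\,R(u)\,((\Lambda-\lambda)u+\lambda)}$$

at $0$, at $\infty$ and at the zeros of $R$. This sum is minus the residue at the remaining pole $u_\lambda$, namely $\Lambda/(\lambda(\Lambda-\lambda)Q(\lambda))$. Thus $\varphi\to\varphi_\Lambda/Q$ uniformly.

Given $\varphi^\star>0$, extend $\varphi_\Lambda/\varphi^\star$ to a positive continuous function on $[0,\Lambda]$ with value 1 at 0. The Weierstrass theorem, followed by normalization at 0, supplies $Q$. Positive functions are dense in the nonnegative ones. ∎

### C.2 One Buffer with a Periodic Gain

For filter (1),

$$\eta_t=\alpha K_t+\alpha(1-\beta)\sum_{j\ge0}\beta^j(1-K_{t+j})>0,\tag{13}$$

so $\varphi\ge0$. We prove density in three steps.

**Step 1: blocks.** A *block* is a finite list of step sizes $\delta_j\in(0,\alpha]$ such that $p(\lambda)=\prod_j(1-\delta_j\lambda)$ satisfies $|p|<1$ on $J$. Define

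$$W(\lambda)=\frac{\sum_j\delta_j^2\prod_{i>j}(1-\delta_i\lambda)^2}{1-p(\lambda)^2}.$$

Let one period consist of the gains $\delta_j/\alpha$ followed by $n$ zero gains. We claim that the filter is admissible for large $n$ and $\beta$ close enough to 1. We also claim that its profile tends uniformly to $W/\alpha$ as $\beta\to1$ and then $n\to\infty$.

Put $\varepsilon=1-\beta$. At $\varepsilon=0$, the period map of the scalar loop on $(\theta,m)$ is triangular, with simple eigenvalues $p$ and $1$. The left eigenvector for the eigenvalue 1 is $(0,1)$. For small $\varepsilon$, this eigenvalue becomes $1-\varepsilon\chi+O(\varepsilon^2)$, where

$$\chi=N-\lambda\sum_{t<N}\bar\theta_t$$

and $\bar\theta$ is the noiseless periodic orbit with $m\equiv1$.

Along the zero gains, $\bar\theta$ falls by $\alpha$ per step. The block then multiplies it by $p$ and adds $O(1)$. Hence

$$\sum_{t<N}\bar\theta_t=-\frac{\alpha n^2(1+p)}{2(1-p)}+O(n).$$

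So $\chi>0$ on $J$ for large $n$, and the loop is stable for small $\varepsilon$.

Noise enters the slow eigenmode with coefficient $O(\varepsilon)$, so that mode has variance $O(\varepsilon)$. The steady-state covariance of $(\theta,m)$ at the start of a period therefore tends to $\operatorname{diag}(W,0)$. It follows that $w_t\to W$ at the zero gains. At the other steps, the limits are bounded independently of $n$. By (13), $\eta_t\to\alpha(K_t+1-\bar K)$, where the average gain $\bar K$ is $O(1/n)$. This proves both claims.

**Step 2: convex combinations.** Take finitely many admissible schedules with the same $\alpha$ and $\beta$. Form one long period by running schedule $i$ for $k_iT$ of its own periods, where the $k_i$ are positive integers. For large $T$, each run contracts the state, so the result is admissible.

Within a run, $\eta_t$ and $w_t$ differ from their values under schedule $i$ by terms that decay geometrically with the distance to the nearest switch. The numerator and denominator in Definition 2.3 are therefore additive over runs, up to $O(1)$. Letting $T\to\infty$ and varying the $k_i$ approximates any convex combination of the profiles.

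A common $\beta$ can be chosen for finitely many blocks in Step 1. So for each fixed $\alpha$, the closure contains all convex combinations of the functions $W/\alpha$.

**Step 3: narrow peaks.** Put $B=2L/\mu$ and fix an integer $k>2B$. For $\frac1{k+1}<\delta\le\frac2{k+1}$, take one step of size $\delta'=k\delta/((k+1)\delta-1)$ followed by $k$ steps of size $\delta$. Then

$$p(x)=(1-\delta'x)(1-\delta x)^k.$$

This polynomial decreases on $[0,1]$. On $[1,B]$ it increases and stays negative. Its minimum is

$$p(1)=-\frac{(1-\delta)^{k+1}}{(k+1)\delta-1}.$$

As $\delta$ increases over its range, $p(1)$ increases from $-\infty$ to a value above $-1$. Let $\delta_*$ be the point where $p(1)=-1$. For $\delta>\delta_*$ we have $|p|<1$ on $(0,B]$.

As $\delta\downarrow\delta_*$, the function $W$ stays bounded on $[1/B,B]$ outside any neighborhood of 1. At $\delta_*$, its numerator is at least $\delta_*^2$ and its denominator is $O((x-1)^2)$. By Fatou's lemma, $Z=\int_{1/B}^BW\to\infty$. Thus $W/Z$ is an approximate identity at 1.

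For $\nu\in[\mu/2,2L]$, divide all step sizes by $\nu$. This keeps $|p|<1$ on $J$ and gives $W_\nu(\lambda)=\nu^{-2}W(\lambda/\nu)$. Extend a target $\varphi^\star>0$ to a positive continuous function on $[\mu/2,2L]$. Uniformly for $\lambda\in J$,

$$\frac1Z\int_{\mu/2}^{2L}\nu\varphi^\star(\nu)W_\nu(\lambda)\,d\nu=\frac1Z\int_{\lambda/(2L)}^{2\lambda/\mu}\varphi^\star(\lambda/x)\,W(x)\,\frac{dx}x\longrightarrow\varphi^\star(\lambda).$$

Set $\alpha=Z\big/\int_{\mu/2}^{2L}\nu\varphi^\star(\nu)\,d\nu$. The step sizes stay bounded while $Z\to\infty$, so $\alpha$ eventually exceeds all of them. The left side is then an average of the functions $W_\nu/\alpha$. Riemann sums and Step 2 finish the proof. ∎

### C.3 General Periodic Filters

Fix $\delta=1/(2L)$, real numbers $q_1,\dots,q_n$, and a large $\rho$. Keep one buffer $o_t$ and write $\theta_t=y_t+o_t$. A period of length $n+1$ is

$$o_1=-\rho g_0,\qquad o_{j+1}=o_j-\delta g_j\quad(1\le j<n),\qquad o_{n+1}=0,$$

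$$y_1=y_0-\delta g_0,\qquad y_{j+1}=y_j-q_j\delta^2\rho^{-2}g_j\quad(1\le j\le n).$$

The buffer is erased in each period. The total weights are $\eta_0=\delta$ and $\eta_j=q_j\delta^2/\rho^2$.

In the scalar loop, $\theta_j=-\rho(1-\delta\lambda)^{j-1}g_0+O(1)$ for $1\le j\le n$. Here $O(\cdot)$ bounds the coefficients of a linear form in $y_0$ and the noise. Hence

$$y_{n+1}=(1-\delta\lambda)y_0-\delta\xi_0+O(1/\rho),$$

so the filter is admissible for large $\rho$. As $\rho\to\infty$, we have $w_0\to\delta/(\lambda(2-\delta\lambda))$ and $\operatorname{Var}g_0\to2/(2-\delta\lambda)$. Therefore, uniformly on $J$,

$$\varphi(\lambda)\longrightarrow\frac1{\lambda(2-\delta\lambda)}+\frac2{2-\delta\lambda}\sum_{j=1}^nq_j(1-\delta\lambda)^{2j-2}.$$

The function $(1-\delta\lambda)^2$ is injective on $J$. By the Weierstrass theorem, these limits are dense in $C(J)$. ∎

## D. Selection of Minima (Section 3.3 in main paper)

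Let $V$ be nondecreasing and $C^1$ on $J$. Apply Theorem 3.1 to the target $V'/(a\lambda+b)$. After fixing the additive constant in $U$, this shows that $\sum_iV(\lambda_i)$ is a uniform limit of potentials on $\Gamma$, within either class. By smoothing, the same holds for continuous nondecreasing $V$.

**Proof of Corollary 3.2.** Let $S=\sum_iV(\lambda_i)$, and choose a filter with $|\Phi/b-nS|\le1$ on $\Gamma$. Its selection law gives $\{S>\min S+\delta\}$ mass at most

$$e^{2-n\delta/2}\,\frac{\operatorname{vol}(\Gamma)}{\operatorname{vol}\{S<\min S+\delta/2\}},$$

which tends to zero as $n\to\infty$. For $S=\lambda_1$, apply this to $V(\lambda)=\lambda^q$ with $q$ large and a sufficiently small tolerance, using $\lambda_1^q\le\sum_i\lambda_i^q\le r\lambda_1^q$. ∎

**Proof of Corollary 3.3.** In both classes $U$ is nondecreasing. If $\lambda_i(x)\le\lambda_i(x^\star)$ for all $i$, then $\Phi(x)\le\Phi(x^\star)$. So every strict local minimizer is Pareto-flat.

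Conversely, let $x^\star$ be Pareto-flat. Choose a nondecreasing $C^1$ function $V$ that equals a constant plus $(\lambda-\lambda_i(x^\star))_+^2$ near each distinct eigenvalue $\lambda_i(x^\star)$. Near $x^\star$, the function $S=\sum_iV(\lambda_i)$ satisfies

$$S(x)-S(x^\star)=\sum_i\big(\lambda_i(x)-\lambda_i(x^\star)\big)_+^2>0\qquad(x\ne x^\star).$$

Take any sufficiently small closed ball $\mathcal B\subset\Gamma$ around $x^\star$. Then $S(x^\star)<\min_{\partial\mathcal B}S$, and the same strict inequality holds for a potential $\Phi$ close enough to $S$. The set $\{x\in\mathcal B:\Phi(x)<\min_{\partial\mathcal B}\Phi\}$ is a neighborhood of $x^\star$. The flow never leaves it, because $\Phi$ does not increase along the flow. ∎
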